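# Temporal Variability Along the Comparator in Dynamic Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic regret for convex Lipschitz losses with full information. Campolongo and Orabona proved a bound of $\tilde O(\min\{V_T,\sqrt{T(1+C_T)}\})$, where $C_T$ is the path-length of the comparators and $V_T$ sums the largest change of the loss anywhere in the domain. We show that it is enough to measure the change at the comparators. If $U_T\le V_T$ denotes this smaller quantity, we obtain regret $O(K+\sqrt{KU_T})$ with $K=(d+\ln T)(1+C_T)$, in every $d$-dimensional normed space and without smoothness. In Euclidean space, $d$ improves to $\sqrt{d\ln T}$. One deterministic algorithm achieves this against all comparators, knows none of $T,C_T,U_T,V_T$, and retains the earlier guarantee. We also determine the minimax regret in terms of $(T,d,C_T,U_T)$, up to absolute constants on the cube and up to a factor $O(\sqrt{\ln T})$ on the Euclidean ball.

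## 1 Introduction

In each round of online convex optimization, a learner picks a point $x_t$ in a convex set $\mathcal V\subset\mathbb R^d$ and then sees a convex loss $\ell_t$. When the environment drifts, performance is measured by the *dynamic regret* against a sequence $u_{1:T}$ in $\mathcal V$,
$$R_T(u_{1:T})=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_t)\big).$$
Two standard measures of drift are the *path-length* and the *temporal variability*,
$$C_T=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad V_T=\sum_{t=2}^T\max_{x\in\mathcal V}|\ell_t(x)-\ell_{t-1}(x)|.$$
The main result of Campolongo and Orabona (2021, Theorem 6.2) is an algorithm that guarantees, for all comparators at once,
$$R_T(u_{1:T})=\tilde O\Big(\min\big\{1+V_T,\sqrt{T(1+C_T)}\big\}\Big).\tag{1}$$

Because of the maximum in $V_T$, one volatile region of the domain makes $V_T$ linear in $T$, even if the comparators never enter it. We study instead the *variability along the comparator*,
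$$U_T=U_T(u_{1:T})=\sum_{t=2}^T|\ell_t(u_t)-\ell_{t-1}(u_t)|\;\le\;V_T.$$
For 1-Lipschitz losses, $U_T$ is within $C_T$ of the total variation of the scalar sequence $\ell_t(u_t)$. It does not restrict how the losses change elsewhere.

**Contributions.**

- Section 4 gives lower bounds in terms of $U_T$. They show that polynomial dependence on $d$ and logarithmic dependence on $T$ are necessary, even when $U_T=0$.
- Section 5 gives an algorithm for known budgets $C_T\le\tau$ and $U_T\le\nu$, with $\tau\ge1$. In every norm, its regret is $O(K+\sqrt{K\nu})$ with $K=\tau\big(d+\ln(e+\frac{T}{\tau+\nu})\big)$. This is minimax optimal on the cube, including the argument of the logarithm.
- Section 6 removes the budgets and contains our main result, Theorem 6.2. In the Euclidean case, it gives
$$R_T(u_{1:T})=O\Big(\min\Big\{1+V_T,\ \sqrt{T(C_T+\ln T)},\ K+\sqrt{KU_T}\Big\}\Big)\tag{2}$$
for all comparators, where $K=(\sqrt{d\ln T}+\ln T)(1+C_T)$.

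For fixed $d$, the new third term in (2) can be $O(\ln T)$ on sequences where (1) is of order $\sqrt T$.

## 2 Related work

**Path-length.** Zinkevich (2003) introduced path-length bounds, and Zhang et al. (2018) established the optimal rate $\sqrt{T(1+C_T)}$. For smooth losses, Zhao et al. (2020) replace $T$ by the gradient variation or the comparator's loss. Jacobsen and Cutkosky (2022) replace it by $\sum_t\|g_t\|^2\|u_t\|$, up to logarithms, where $g_t$ is the observed subgradient. This helps when the comparators stay near one point chosen in advance.

**Temporal variability.** Besbes et al. (2015) and Jadbabaie et al. (2015) bound dynamic regret through $V_T$. After (1), related guarantees were proved for function predictions (Scroccaro et al., 2022) and for implicit Follow-the-Regularized-Leader (Chen and Orabona, 2023).

**Comparator-dependent variability.** The closest results concern finitely many experts. Steinhardt and Liang (2014) bound the regret by the squared loss increments of the competing expert, using a correction term in the update. Chen et al. (2021) make this bound parameter-free and extend it to switching experts and to static regret for linear losses.

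These results can be applied to a grid on $\mathcal V$. However, a grid of mesh $r$ costs $rT$ in approximation and up to $C_T/r$ switches, so the resulting bound is at least of order $\sqrt{TC_T}$. We know of no earlier bound in terms of $(C_T,U_T)$ for general convex losses. Our combiner in Section 6 is a lazy version of the master algorithm of Chen et al.

**Perturbations and work functions.** Abernethy et al. (2019) analyze perturbed leaders (Kalai and Vempala, 2005) through the stability notions of differential privacy. They obtain static small-loss bounds for linear and certain smooth losses, and the factors $d$ and $\sqrt{d\ln T}$ already appear there. We use their stability idea. Sakaue (2026) gives minimax-optimal small-loss bounds without smoothness.

Averaging the perturbed minimizers of a work function is the functional Steiner point construction from convex body chasing (Sellke, 2020; see also Argue et al., 2020). Our additions are a convex correction term, a stability inequality for it, and a way of carrying part of each loss into the next round.

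## 3 Definitions

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_\star$. The set $\mathcal V$ is nonempty, compact and convex, with diameter at most 1. Each loss $\ell_t:\mathcal V\to[0,1]$ is convex and 1-Lipschitz. Rescaling covers diameter $D$ and $G$-Lipschitz losses with values in $[0,GD]$.

We extend $\ell_t$ to $\mathbb R^d$ by $x\mapsto\min_{y\in\mathcal V}\{\ell_t(y)+\|x-y\|\}$. The extension is convex and 1-Lipschitz, so its subgradients have dual norm at most 1. We set
$$\ell_0=0,\qquad h_t=\ell_t-\ell_{t-1}.$$
We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. The symbols $O,\lesssim,\gtrsim,\asymp$ hide absolute constants only.

The minimax regret with budgets $\tau$ and $\nu$ is
$$\mathfrak R_T(\tau,\nu)=\inf_{\text{algorithms}}\ \sup_{(\ell_{1:T},u_{1:T}):\ C_T\le\tau,\ U_T\le\nu}\mathbb E\,R_T(u_{1:T}).$$
Here the algorithms may be randomized and may know $T,\tau,\nu$.

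## 4 Variability along the comparator and its limits

To see the difference between the two variabilities, fix any path $u_{1:T}$ in $[-\frac12,\frac12]$. Let $\ell_t(x)=\frac12+\frac12\xi_t(x-u_t)$, where the $\xi_t$ are independent uniform signs. Then $U_T\le C_T/2$. In contrast, $V_T$, the gradient variation, the comparator's loss, and its excess over the per-round minima all have expectation $\Theta(T)$.

The next theorem limits what can be gained from a small $U_T$.

**Theorem 4.1.** *Let $p\in\{2,\infty\}$, $\|\cdot\|=\|\cdot\|_p$ and $\mathcal V=\{x:\|x\|_p\le\frac12\}$. Let $1\le\tau\le T/2$ and $0\le\nu\le T$. Put*
$$\Lambda=\ln\Big(e+\frac T{\tau+\nu}\Big),\qquad K=(d^{1-1/p}+\Lambda)\,\tau.$$
*Let $M=\sqrt{\tau T}$ if $p=2$, and $M=T$ if $p=\infty$. Then*
$$\mathfrak R_T(\tau,\nu)\gtrsim\min\{M,\ K+\sqrt{K\nu}\}.$$

*Proof.* We use three random instances, each with $S=\lfloor\tau\rfloor$ epochs. All signs $\xi$ are independent and uniform, and every realization will satisfy both budgets. Set
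$$k=\min\{d,\lfloor T/(2S)\rfloor\},\qquad a=\tfrac12k^{-1/p},\qquad K_0=Ska.$$
Then $K_0\asymp\min\{M,\tau d^{1-1/p}\}$.

*Step 1: the dimension.* Each epoch draws fresh signs and presents the losses $|x_i-a\xi_i|$ for $i=1,\dots,k$, followed by one zero loss. Leftover rounds also have zero loss. The comparator in the epoch is $a(\xi_1,\dots,\xi_k,0,\dots,0)$.

We have $C_T\le S$. Also $\ell_t(u_t)=\ell_{t-1}(u_t)=0$ for all $t$, so $U_T=0$. Each nonzero loss costs the learner at least $a$ in expectation. Hence $\mathfrak R_T\ge K_0$.

*Step 2: the variability.* Suppose $\nu\ge2K_0$, and let $n=\lfloor\min\{T/(Sk),\nu/(2K_0)\}\rfloor\ge1$. In each epoch, each coordinate $i\le k$ receives $n$ losses $\frac12+\xi_tx_i$. Leftover rounds have the constant loss $\frac12$. The comparator in each epoch is the best point of $\{\pm a\}^k\times\{0\}^{d-k}$.

Again $C_T\le S$. Each nonconstant loss contributes at most $a$ to each of two terms of $U_T$, so $U_T\le2K_0n\le\nu$. By Khintchine's inequality, the expected regret is at least
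$$K_0\sqrt{n/3}\gtrsim\min\{a\sqrt{SkT},\sqrt{K_0\nu}\}.$$
For $p=2$, we have $a\sqrt{SkT}\asymp M$. For $p=\infty$, we have $a\sqrt{SkT}=\sqrt{K_0T/2}\gtrsim\sqrt{K_0\nu}$. If instead $\nu<2K_0$, Step 1 already gives $\mathfrak R_T\gtrsim\sqrt{K_0\nu}$. In all cases,
$$\mathfrak R_T\gtrsim\min\Big\{M,\ \tau d^{1-1/p}+\sqrt{\tau d^{1-1/p}\nu}\Big\}.\tag{3}$$

*Step 3: the logarithm.* Let $b=\lfloor\log_{22}(T/(\tau+\nu))\rfloor$. If $b\le1$, then $\Lambda=O(1)$ and (3) proves the theorem. Otherwise $b\asymp\Lambda$. Let $m=\max\{1,\lfloor\nu/(Sb)\rfloor\}$, and use the loss $\frac12+\xi_tx_1$ in every round.

Each epoch has $11^b$ blocks, and each block has $b$ segments of $m$ rounds. The epochs fit in the horizon, because $11^bSbm\le11^b\,b(\tau+\nu)\le22^b(\tau+\nu)\le T$.

Call a block *good* if the signs in each of its segments sum to at most $-\sqrt m/2$. A segment sum $Z$ has $\mathbb EZ^2=m$ and $\mathbb EZ^4\le3m^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(Z\le-\sqrt m/2)\ge3/32>1/11$. So a block is good with probability at least $11^{-b}$, and an epoch contains a good block with probability at least $1-1/e$.

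The comparator equals $e_1/2$ on the first good block of each epoch, and $0$ elsewhere. If $m=1$, it enters that block one round late. Thus $C_T\le S$. Rounds with $u_t=0$ add nothing to $U_T$. Therefore $U_T\le Sbm\le\nu$ if $m\ge2$. If $m=1$, all losses in a good block coincide, so $U_T=0$.

The learner's expected loss is $\frac12$ per round. On each chosen block, the comparator gains at least $b\sqrt m/4$ relative to this level. When $m=1$, this uses $(b-1)/2\ge b/4$. Hence
$$\mathfrak R_T\gtrsim Sb\sqrt m\gtrsim\tau\Lambda+\sqrt{\tau\Lambda\nu}.$$
Together with (3), this proves the theorem. ∎

**Remark.** Unlike in the experts setting, the increments in $U_T$ cannot be squared. Run Step 2 with $d=k=1$, $T=n^2$, $S=n$ and $a=1/(2n)$. Then $C_T\le1$ and $\sum_{t\ge2}h_t(u_t)^2\le1$, yet the expected regret is at least $T^{1/4}/\sqrt{12}$.

## 5 Implicit updates on a perturbed work function

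We need a perturbation with two properties. Bounded support will let the algorithm follow a moving comparator. Insensitivity to shifts will make its updates stable.

Call a random vector $\theta$ with a density *$(\kappa,q)$-stable* if $\|\theta\|_\star\le\kappa$ almost surely and, for all $w\in\mathbb R^d$ and all Borel sets $E$,
$$e^{-\|w\|_\star}\le\frac{\mathbb P(\theta+w\in E)+q}{\mathbb P(\theta\in E)+q}\le e^{\|w\|_\star}.\tag{4}$$
The next lemma is proved in Appendix A.

**Lemma 5.1.** *Let $q\in(0,1]$ and $\Lambda_q=\ln(e/q)$. In every norm, there is a $(\kappa,q)$-stable vector with $\kappa=2(d+\Lambda_q)$. In the Euclidean norm, there is one with $\kappa=\sqrt{8\Lambda_q(d+\Lambda_q)}$.*

Fix such a vector and $\varepsilon\in(0,\frac12]$. Put $\lambda=16/\varepsilon$ and $L=\lambda\kappa+1$. For a continuous convex $F:\mathcal V\to\mathbb R$, define
$$\Phi(F)=\mathbb E\min_{z\in\mathcal V}\{F(z)-\lambda\langle\theta,z\rangle\}.$$
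The convex conjugate $F^*$ is Lipschitz, hence differentiable almost everywhere. The minimizer $z_F(\theta)=\nabla F^*(\lambda\theta)$ is therefore almost surely unique. Write $\bar z_F=\mathbb Ez_F(\theta)\in\mathcal V$. Using $z_F$ as a candidate in the definition of $\Phi(F')$ gives
$$\Phi(F)-\Phi(F')\ge\mathbb E\,(F-F')(z_F).\tag{5}$$

> **Algorithm 1** (parameters $\varepsilon,q$). Start with $W_0=0$. For $t=1,2,\dots$:
>
> 1. Among the affine functions $A\le\ell_{t-1}$ on $\mathbb R^d$, let $\hat A_t$ maximize $\Phi(W_{t-1}+(1+\varepsilon)A)$.
> 2. Set $F_t=W_{t-1}+(1+\varepsilon)\hat A_t$ and play $x_t=\bar z_{F_t}$.
> 3. Observe $\ell_t$. Take $g_t\in\partial\ell_t(x_t)$ and set $A_t(z)=\ell_t(x_t)+\langle g_t,z-x_t\rangle$.
> 4. Set $s_t=A_t+2\varepsilon(\hat A_t-A_t)_+$ and
> $$W_t(z)=\min_{y\in\mathcal V}\{W_{t-1}(y)+s_t(y)+L\|z-y\|\}.$$

Each work function $W_t$ is convex and $L$-Lipschitz, and $W_t\le W_{t-1}+s_t$ on $\mathcal V$.

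The natural way to obtain $U_T$ would be to add $\varepsilon|h_t|$ to the loss, but this destroys convexity. The one-sided correction $\ell_t+2\varepsilon(h_t)_-$ is convex, and $s_t$ is its two-piece linear model. The two corrections differ by $\varepsilon h_t$, which telescopes. We account for this difference by carrying $\varepsilon A_t$ into the next round, and this explains the factor $1+\varepsilon$.

We first show that the update is implicit: the model $\hat A_t$ is tangent to $\ell_{t-1}$ at the point that it produces.

**Lemma 5.2.** *The maximizer $\hat A_t$ exists, its slope has dual norm at most 1, and $\hat A_t(x_t)=\ell_{t-1}(x_t)$.*

*Proof.* The largest affine minorant with slope $g$ is $\langle g,\cdot\rangle-\ell_{t-1}^*(g)$. So Step 1 maximizes
$$\Phi\big(W_{t-1}+(1+\varepsilon)\langle g,\cdot\rangle\big)-(1+\varepsilon)\ell_{t-1}^*(g)$$
over $g$. The first term is concave and, by dominated convergence, differentiable. The conjugate $\ell_{t-1}^*$ is closed and proper, with domain inside the dual unit ball. Hence a maximizer $\hat g$ exists.

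The gradient of the first term at $\hat g$ is $(1+\varepsilon)x_t$. Optimality gives $x_t\in\partial\ell_{t-1}^*(\hat g)$, which means $\langle\hat g,x_t\rangle-\ell_{t-1}^*(\hat g)=\ell_{t-1}(x_t)$. ∎

The key inequality says that a small absolute-value correction pays for the instability of the perturbed leader.

**Lemma 5.3.** *Let $F:\mathcal V\to\mathbb R$ be continuous and convex. Let $Y$ be affine with slope $w$, where $\|w\|_\star\le2$ and $|Y|\le2$ on $\mathcal V$. Then*
$$\Phi(F+Y+\varepsilon|Y|)-\Phi(F)\ge Y(\bar z_F)+\frac\varepsilon2|Y(\bar z_F)|-2\varepsilon q.$$

*Proof.* Let $\phi(y)=y+\varepsilon|y|$. Define the random variables
$$Y_0=Y(z_F),\qquad Y_1=Y(z_{F+\phi\circ Y}),\qquad Y_2=Y(z_{F+2Y}).$$
Compare each of the last two minimizers with the other and add the two inequalities. This gives $2Y_2-\phi(Y_2)\le2Y_1-\phi(Y_1)$. Since $2y-\phi(y)$ is strictly increasing, $Y_2\le Y_1$. Since $\phi$ is increasing, (5) yields
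$$\Phi(F+\phi\circ Y)-\Phi(F)\ge\mathbb E\phi(Y_1)\ge(1+\varepsilon)\mathbb E(Y_2)_+-(1-\varepsilon)\mathbb E(Y_2)_-.\tag{6}$$

We have $z_{F+2Y}(\theta)=z_F(\theta-2w/\lambda)$, and the shift has dual norm at most $\delta=\varepsilon/4$. Apply (4) to the sets $\{\theta:\pm Y(z_F(\theta))>y\}$ and integrate over $y\in[0,2]$:
$$\mathbb E(Y_2)_+\ge e^{-\delta}\mathbb E(Y_0)_+-2q\delta,\qquad\mathbb E(Y_2)_-\le e^{\delta}\mathbb E(Y_0)_-+2q\delta e^\delta.$$
For $\varepsilon\le\frac12$, we have $(1+\varepsilon)e^{-\delta}\ge1+\varepsilon/2$ and $(1-\varepsilon)e^\delta\le1-\varepsilon/2$. The right side of (6) is therefore at least $\mathbb EY_0+\frac\varepsilon2\mathbb E|Y_0|-5q\delta$. Finally, $\mathbb EY_0=Y(\bar z_F)$ and $\mathbb E|Y_0|\ge|Y(\bar z_F)|$. ∎

We can now bound the regret. The extra sum on the left will be needed in Section 6.

**Theorem 5.4.** *For every $T$ and every $u_{1:T}$, Algorithm 1 satisfies*
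$$R_T(u_{1:T})+\frac\varepsilon2\sum_{t=1}^T|h_t(x_t)|\le\frac{17\kappa}{\varepsilon}(1+C_T)+2\varepsilon(U_T+qT).$$

*Proof.* Let $A_0=0$, and use the potential $P_t=\Phi(W_t+\varepsilon A_t)$.

*Before the loss is revealed.* The function $F_t-(W_{t-1}+\varepsilon A_{t-1})$ is affine. By (5), Lemma 5.2 and $A_{t-1}\le\ell_{t-1}$,
$$\Phi(F_t)-P_{t-1}\ge(1+\varepsilon)\hat A_t(x_t)-\varepsilon A_{t-1}(x_t)\ge\ell_{t-1}(x_t).\tag{7}$$

*After the loss is revealed.* Any $L$-Lipschitz function $f$ satisfies $\min_{z\in\mathcal V}\{L\|z-y\|+f(z)\}=f(y)$ for $y\in\mathcal V$. Hence
$$\min_{\mathcal V}(W_t+f)=\min_{\mathcal V}(W_{t-1}+s_t+f).$$
Because $\|\theta\|_\star\le\kappa$, this applies to $f=\varepsilon A_t-\lambda\langle\theta,\cdot\rangle$. It gives $P_t=\Phi(W_{t-1}+s_t+\varepsilon A_t)$.

Put $Y=A_t-\hat A_t$. The identity $Y+2Y_-=|Y|$ shows that
$$W_{t-1}+s_t+\varepsilon A_t=F_t+Y+\varepsilon|Y|.$$
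Both $A_t$ and $\hat A_t$ are 1-Lipschitz, at most 1 on $\mathcal V$, and nonnegative at $x_t$. So they take values in $[-1,1]$ on $\mathcal V$, and Lemma 5.3 applies. Since $Y(x_t)=h_t(x_t)$,
$$P_t-\Phi(F_t)\ge h_t(x_t)+\frac\varepsilon2|h_t(x_t)|-2\varepsilon q.$$
Adding (7) and summing over $t$, we obtain
$$\sum_{t=1}^T\Big(\ell_t(x_t)+\frac\varepsilon2|h_t(x_t)|\Big)\le P_T-P_0+2\varepsilon qT.\tag{8}$$

*The comparator.* Using $u_T$ as a candidate in $P_T$ gives
$$P_T-P_0\le W_T(u_T)+\varepsilon+\lambda\,\mathbb E\max_{z\in\mathcal V}\langle\theta,z-u_T\rangle\le W_T(u_T)+L.$$
Since $2\varepsilon\le1$, $A_t\le\ell_t$ and $\hat A_t\le\ell_{t-1}$,
$$s_t=\max\{A_t,\ (1-2\varepsilon)A_t+2\varepsilon\hat A_t\}\le\ell_t+2\varepsilon(h_t)_-.$$
With $u_0=u_1$, it follows that
$$W_t(u_t)\le W_{t-1}(u_{t-1})+L\|u_t-u_{t-1}\|+\ell_t(u_t)+2\varepsilon\,(h_t(u_t))_-.$$
As $h_1\ge0$ on $\mathcal V$, summing gives $W_T(u_T)\le\sum_t\ell_t(u_t)+LC_T+2\varepsilon U_T$. Substitute into (8) and use $L\le17\kappa/\varepsilon$. ∎

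**Corollary 5.5.** *Let $\tau,\nu,\Lambda$ be as in Theorem 4.1. For every norm and domain,*
$$\mathfrak R_T(\tau,\nu)\lesssim K+\sqrt{K\nu},\qquad K=(d+\Lambda)\tau.$$
*In the Euclidean norm, one may take $K=(\sqrt{d\Lambda}+\Lambda)\tau$. On the cube $[-\frac12,\frac12]^d$ with the norm $\|\cdot\|_\infty$,*
$$\mathfrak R_T(\tau,\nu)\asymp\min\Big\{T,\ (d+\Lambda)\tau+\sqrt{(d+\Lambda)\tau\nu}\Big\}.$$

*Proof.* Take $q=\min\{1,(\tau+\nu)/T\}$, so that $\Lambda_q\le2\Lambda$. Theorem 5.4 bounds the regret by $34\kappa\tau/\varepsilon+4\varepsilon(\tau+\nu)$. Choosing $\varepsilon=\min\{\frac12,\sqrt{\kappa\tau/(\tau+\nu)}\}$ proves the upper bounds. The last claim follows from $R_T\le T$ and Theorem 4.1. ∎

On the Euclidean ball, tuned gradient descent also gives $O(\sqrt{\tau T})$ (Zinkevich, 2003). The better of the two upper bounds matches Theorem 4.1 within a factor $O(\sqrt\Lambda)$. It matches within an absolute constant when $d\le\Lambda$.

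**Running time.** Evaluating $z_{F_t}(\theta)$ is a convex program over paths, with $O(td)$ variables. Step 1 is a concave maximization in $d$ variables whose objective is an expectation over $\theta$. This is much heavier than implicit mirror descent. We assume these operations are exact and make no claim about computational efficiency.

### 5.1 Applications

**Comparators with a steady loss.** For any real number $b$, the triangle inequality gives
$$U_T\le C_T+2\sum_{t=1}^T|\ell_t(u_t)-b|.$$
Taking $b=0$ yields a small-loss dynamic regret bound without smoothness. The same run of the algorithm also covers every other level $b$, including the best one in hindsight.

**Composite losses.** Suppose the learner pays $\ell_t+r$, where $r$ is a known continuous convex function on $\mathcal V$. Replace $W_{t-1}$ by $W_{t-1}+r$ in Steps 1, 2 and 4. The right side of (7) then gains $\mathbb Er(z_{F_t})\ge r(x_t)$, and the recursion for $W_t(u_t)$ gains $r(u_t)$. So Theorem 5.4 holds for the composite regret, with no dependence on the range or the Lipschitz constant of $r$.

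## 6 Adapting to different comparators

The best $\varepsilon$ depends on $C_T$ and $U_T$, which the learner cannot observe. We therefore combine several learners. The cost of combining depends on the variability along each learner's own plays, which may be much larger than $U_T$. The extra sum in Theorem 5.4 cancels this cost, following the strategy of Chen et al. (2021).

Consider a finite or countable family of learners. Learner $i$ plays $y_{t,i}\in\mathcal V$ and has a rate $\eta_i\in(0,\frac12]$ and a weight $\pi_i>0$. Assume $B=\sum_i\pi_i/\eta_i<\infty$.

> **Algorithm 2.** Start with $Q_{0,i}=0$. For $t=1,2,\dots$:
>
> 1. Set $p_{t,i}=\pi_i\exp\big(\eta_i[a_t-Q_{t-1,i}-\ell_{t-1}(y_{t,i})]\big)$, with $a_t$ chosen so that $\sum_ip_{t,i}=1$.
> 2. Play $x_t=\sum_ip_{t,i}y_{t,i}$, observe $\ell_t$, and pass it to all learners.
> 3. Set $Q_{t,i}=Q_{t-1,i}+\ell_t(y_{t,i})+\eta_ih_t(y_{t,i})^2$.

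The following variant of the guarantee of Chen et al. is proved in Appendix B.

**Lemma 6.1.** *Algorithm 2 is well defined. For all $i$ and $T$,*
$$\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(y_{t,i})\big)\le\eta_i\sum_{t=1}^Th_t(y_{t,i})^2+\frac{\ln(1/\pi_i)}{\eta_i}+B.$$

Let $\mathcal A$ be any deterministic online algorithm on $\mathcal V$. We use the family below, for which $B\le2$.

| Learner | Indices | $\eta$ | $\pi$ |
|---|---|---|---|
| Greedy: play a minimizer of $\ell_{t-1}$ | one copy | $1/4$ | $\eta^2$ |
| $\mathcal A$ | $j\ge1$ | $2^{-j-1}$ | $\eta^2$ |
| Algorithm 1 with $\varepsilon=2^{-j}$, $q=2^{-k}$ | $j\ge1$, $k\ge0$ | $2^{-j-1}$ | $2^{-k}\eta^2$ |

**Theorem 6.2.** *There is an absolute constant $c$ such that Algorithm 2, run on this family, satisfies*
$$R_T(u_{1:T})\le\min\Big\{\tfrac54V_T+15,\ \ R^{\mathcal A}_T(u_{1:T})+c\sqrt{(1+V_T)\ln(2+V_T)},\ \ c\big(K+\sqrt{KU_T}\big)\Big\}$$
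*for all $T\ge2$ and all $u_{1:T}$. Here $R_T^{\mathcal A}$ is the regret of $\mathcal A$, and*
$$K=(1+C_T)\cdot\begin{cases}d+\ln T&\text{in any norm,}\\ \sqrt{d\ln T}+\ln T&\text{in the Euclidean norm.}\end{cases}$$
*If $T$ is known, it suffices to keep Greedy and the $O(\ln T)$ learners with $j\le\lceil\log_2T\rceil$ and $k=\lceil\log_2T\rceil$.*

*Proof.* Let $k=\lceil\log_2T\rceil$ and $v=1+V_T\le T$. Since $|h_t|\le1$ on $\mathcal V$, every learner has $\sum_th_t(y_{t,i})^2\le v$.

*First bound.* As in Campolongo and Orabona (2021), the regret of Greedy is at most $\sum_t(\ell_t(y_t)-\ell_t(y_{t+1}))\le v$. Lemma 6.1 gives
$$R_T\le\tfrac54v+4\ln16+2\le\tfrac54V_T+15.$$

*Second bound.* Use the copy of $\mathcal A$ with the largest rate not exceeding $\min\{\frac14,\sqrt{\ln(1+v)/v}\}$. Its index satisfies $j\le k$. The overhead in Lemma 6.1 is at most
$$\eta v+\frac{2\ln(1/\eta)}\eta+2\lesssim\sqrt{v\ln(1+v)}.$$

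*Third bound.* Take $q=2^{-k}$. Then $qT\le1$ and $\kappa(1+C_T)\asymp K$. Let $\varepsilon=2^{-j}$ be the largest power of two not exceeding
$$\min\Big\{\tfrac12,\ \sqrt{\kappa(1+C_T)/(1+U_T)}\Big\}.$$
Since $\kappa\ge1$ and $1+U_T\le T$, we have $j\le k$. Thus $\ln(1/\pi)\lesssim\ln T\le\kappa$ for this learner.

Its rate is $\eta=\varepsilon/2$, so $\eta h_t^2\le\frac\varepsilon2|h_t|$. When we add Lemma 6.1 and Theorem 5.4, the sum along the learner's plays is therefore absorbed, leaving
$$R_T(u_{1:T})\lesssim\frac{\kappa(1+C_T)}\varepsilon+\varepsilon(1+U_T)\lesssim K+\sqrt{KU_T}.$$
The proof used only the learners listed in the last sentence of the theorem. ∎

**Discussion.** Choosing $\mathcal A$ as in Campolongo and Orabona (2021), the first two terms recover (1). In the Euclidean case, we may take the algorithm of Zhang et al. (2018), with a doubling trick if $T$ is unknown. Its regret is $O(\sqrt{T(1+C_T)})$, and we obtain (2). On the example that opens Section 4, the third term is $O((1+C_T)\ln T)$.

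The logarithm in the second term of (2) cannot be removed while keeping the third. This is an instance of the trade-off found by Even-Dar et al. (2008), and it has a short proof here. Take $\ell_t(x)=\frac12+\xi_tx$ on $[-\frac12,\frac12]$, with $T$ large. The comparator $0$ has $C_T=U_T=0$. For any deterministic algorithm with the third guarantee, the variable $Z=T^{1/4}-\sum_t\xi_tx_t$ is therefore nonnegative, and its mean is $T^{1/4}$.

Let $b=\lfloor\frac14\log_{11}T\rfloor$ and $m=\lfloor T/b\rfloor$. With probability at least $T^{-1/4}$, the first $bm$ rounds form a good block, as defined in the proof of Theorem 4.1. Some such outcome has $Z\le\sqrt T$. On that outcome, the regret against the fixed point $\frac12$ is at least
$$b\sqrt m/4-b/2-\sqrt T\gtrsim\sqrt{T\ln T}.$$

## 7 Conclusion

For convex Lipschitz losses, dynamic regret can be controlled by how far the comparator moves and by how much its own loss fluctuates. This guarantee can be added to the bound of Campolongo and Orabona without knowing either quantity. For known budgets, our rate is optimal up to absolute constants over the class of $d$-dimensional normed spaces.

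Two questions remain. On the Euclidean ball, the optimal coefficient of the path-length lies between $\sqrt d+\Lambda$ and $\sqrt{d\Lambda}+\Lambda$, and we have not closed this gap. We also do not know whether our bounds can be attained at a per-round cost comparable to that of mirror descent.

## Appendix A: Stable perturbations

We truncate two standard noise distributions from differential privacy: the norm-exponential law (Hardt and Talwar, 2010) and the Gaussian.

*Proof of Lemma 5.1.* It suffices to find a Lipschitz density $\rho$, supported in the dual ball of radius $\kappa$, whose directional derivatives satisfy
$$\int\big(|\partial_w\rho|-\rho\big)_+\le q\qquad\text{whenever }\|w\|_\star=1.\tag{9}$$
Indeed, the function $f(s)=\mathbb P(\theta+sw\in E)=\int_E\rho(y-sw)\,dy$ is then Lipschitz, with $|f'|\le f+q$ almost everywhere. So $\ln(f+q)$ is 1-Lipschitz, which is (4).

*Any norm.* Let $\kappa=2(d+\Lambda_q)$ and $\rho(y)=(e^{-\|y\|_\star}-e^{-\kappa})_+/Z$, where $Z$ normalizes. On the support, $|\partial_w\rho|\le\rho+e^{-\kappa}/Z$ almost everywhere.

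Let $\omega$ be the volume of the dual unit ball. Integrating over the ball of radius $\kappa/2$ gives $Z\ge\omega(\kappa/2)^d(e^{-\kappa/2}-e^{-\kappa})$. The integral in (9) is therefore at most
$$\frac{\omega\kappa^de^{-\kappa}}Z\le\frac{2^d}{e^{\kappa/2}-1}=\frac{2^d}{e^{d+1}/q-1}\le q.$$

*Euclidean norm.* Let $\sigma^2=2\Lambda_q$ and $\kappa^2=4\sigma^2(d+\Lambda_q)$. Let $\gamma$ be the density of $N(0,\sigma^2I)$, and let $\gamma_0$ be its value at radius $\kappa$. Set
$$\rho=\frac{(\gamma-\gamma_0)_+}{1-\zeta},\qquad\zeta=\int\min\{\gamma,\gamma_0\}.$$
The removed mass satisfies
$$\zeta\le\int\sqrt{\gamma\gamma_0}=2^{d/2}e^{-d-\Lambda_q}\le q/5.$$
Almost everywhere,
$$(1-\zeta)\big(|\partial_w\rho(y)|-\rho(y)\big)_+\le\Big(\frac{|\langle y,w\rangle|}{\sigma^2}-1\Big)_+\gamma(y)+\min\{\gamma(y),\gamma_0\}.$$
With $N$ a standard normal variable, the first term integrates to
$$\mathbb E(|N|/\sigma-1)_+\le\frac{2e^{-\sigma^2/2}}{\sigma\sqrt{2\pi}}\le\frac qe.$$
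So the integral in (9) is at most $\frac54(q/e+q/5)\le q$. ∎

## Appendix B: Combining learners

*Proof of Lemma 6.1.* For a bounded vector $Q=(Q_i)$, define
$$H(a,Q)=a-\sum_i\frac{\pi_i}{\eta_i}e^{\eta_i(a-Q_i)},\qquad\Psi(Q)=\max_{a\in\mathbb R}H(a,Q).$$
Since $B<\infty$ and $\eta_i\le\frac12$, the series and its derivative in $a$ converge locally uniformly. The derivative $\partial_aH$ decreases continuously and strictly from $1$ to $-\infty$. The maximizer $a$ is thus the unique number for which the weights $p_i=\pi_ie^{\eta_i(a-Q_i)}$ sum to 1. In particular, the algorithm is well defined.

For every $a'$ and every bounded vector $w$,
$$H(a',Q+w)=a'-\sum_i\frac{p_i}{\eta_i}e^{\eta_i(a'-a-w_i)}.$$
The inequality $e^x\ge1+x$ gives
$$\Psi(Q+w)\le\Psi(Q)+\langle p,w\rangle.\tag{10}$$
Now let $w_i=r_i+\eta_ir_i^2$ with $|r_i|\le1$. Take $a'=a$ and use $e^{-x-x^2}\le1-x$ for $|x|\le\frac12$. This gives
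$$\Psi(Q+w)\ge\Psi(Q)+\langle p,r\rangle.\tag{11}$$

Apply both inequalities at $Q_i=Q_{t-1,i}+\ell_{t-1}(y_{t,i})$, where $p=p_t$. In (10), take $w_i=-\ell_{t-1}(y_{t,i})$. In (11), take $r_i=h_t(y_{t,i})$. Subtracting and using Jensen's inequality,
$$\Psi(Q_t)-\Psi(Q_{t-1})\ge\sum_ip_{t,i}\ell_t(y_{t,i})\ge\ell_t(x_t).$$

Finally, $\Psi(Q_0)\ge H(0,0)=-B$. At $Q=Q_T$, the bound $p_i\le1$ gives
$$\Psi(Q_T)\le a\le Q_{T,i}+\frac{\ln(1/\pi_i)}{\eta_i}.$$
Summing over $t$ and expanding $Q_{T,i}$ proves the lemma. ∎
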